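\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\title{One Choice, One Reading: A Short Proof that Observation Selection\\ in Succinct Horn Abduction Is $\Sigma_4^P$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Observing a variable involves two moves: the reasoner picks the variable, and the environment picks its value. We use these moves to simplify the proof of a theorem of Yang on propositional Horn abduction with integrity constraints and circuit-defined contexts. The theorem states that it is $\Sigma_4^P$-complete to decide whether at most $k$ observed variables permit a uniform explanation for every report. Hardness holds with unrestricted contexts, acyclic rules, and bodies of size at most two. Our reduction has three families of rules and three single rules, and one short lemma establishes its correctness. It needs no simulation of circuits by Horn rules, no exclusivity constraints between hypotheses, and no separate mechanism for the first universal block. The same lemma recovers Yang's $\Pi_3^P$, $\Sigma_2^P$, and coNP lower bounds for supplied observations under the same restrictions.
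\end{abstract}

\section{Introduction}

An abductive reasoner that sees only part of its context needs hypotheses that work whatever the unseen part may be. Yang~\cite{yang} formalized this requirement for Horn theories and asked which variables have to be observed. The principal complexity result of that paper, its Theorem~4, is that choosing them within a budget is $\Sigma_4^P$-complete when a circuit describes the possible contexts. We give a simpler proof of this theorem with all of its restrictions.

Take two independent Boolean sensors, numbered $0$ and $1$, and four hypotheses of the form ``sensor $p$ reads $q$.'' Suppose that some hypothesis must be adopted and that a false one is inconsistent. A reasoner who observes nothing has no safe choice. A reasoner who observes one sensor has exactly one. That hypothesis records two bits: the index $p$, which the reasoner fixed in advance, and the reading $q$, which the environment supplied afterwards. One sensor pair thus implements the prefix $\exists p\,\forall q$.

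The remaining quantifiers need no further mechanism. We attach a free third bit to each hypothesis, which the reasoner sets after seeing the report. A source variable that the budget leaves unobserved supplies a fourth bit. With $n$ copies we obtain the prefix $\exists\forall\exists\forall$ on blocks of length $n$. A chain of rules then derives a contradiction when the four blocks satisfy a given CNF formula.

The resulting instances allow all contexts, are acyclic, and have at most two atoms per body. A single lemma determines the cells in which a choice of hypotheses is valid. It gives $\Sigma_4^P$-hardness of selection (Theorem~\ref{thm:main}). Fixing one, two, or three leading blocks gives the lower bounds for sufficiency, cell existence, and robust verification (Corollary~\ref{cor:fixed}). These classifications are Yang's, and our contribution is their proof. We assume only polynomial-time Horn closure and the classical completeness of quantified Boolean formulas.

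\section{Background and Related Work}

The closest work is Yang's proof~\cite{yang}, and we know of no other. It first compiles an arbitrary circuit into a dual-rail Horn theory. It then applies the compilation to a predicate with two copying mechanisms, one for each of the first two quantifier blocks. We keep its model, its upper-bound argument, and its idea of sensor pairs under a tight budget. Yang also uses conjunction chains to keep bodies short. We discard the compilation and let the sensor readings, which play no role in Yang's quantified formula, serve as its first universal block.

Selman and Levesque~\cite{selman} show that finding an explanation over given assumptions is NP-hard, and Eiter and Gottlob~\cite{eiter} classify many abduction problems. Testing a clause with one Horn rule per literal is a standard device in this area. Encoding an existential bit by one member of a pair is also standard; Sheshadri and Smirnov~\cite{sheshadri} give a recent instance. The idea that chosen coordinates can encode an existential block while the patterns on them encode the next universal block has a precedent in Schaefer's $\Sigma_3^P$-completeness proof for VC dimension~\cite{schaefer}; see also Mossel and Umans~\cite{mossel}.

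Lang and Marquis~\cite{lang} study propositional controllability, including decisions under partial observability. Decision-dependent information discovery~\cite{vayanos} has the same four stages as observation selection, although its version with a budget polytope of costs is NP-complete~\cite{chen}. Simas~\cite{simas} proves $\Sigma_2^P$-completeness of selecting inputs that determine the whole set of optimal actions on circuit-defined states. We use no result from these works.

\section{Horn Abduction under Partial Observation}

\subsection{Contexts and explanations}

We recall the model of~\cite{yang}. There are finitely many atoms, of three disjoint kinds. Each \emph{source variable} $x\in X$ contributes two source atoms $x^0,x^1$. The \emph{hypotheses} form a set $H$. All other atoms are \emph{derived}, including the manifestation $g$.

A theory $T$ consists of rules $v\leftarrow u_1,\dots,u_r$ with $r\ge0$, where the $u_i$ are atoms and $v$ is a derived atom or the special symbol $\bot$. It is \emph{acyclic} if the graph joining body atoms to heads has no directed cycle. Write $\operatorname{cl}_T(A)$ for the closure of $A$ under the rules, which is computable in polynomial time~\cite{dowling}.

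A \emph{context} $c\in\{0,1\}^X$ provides the facts $F_c=\{x^{c(x)}:x\in X\}$. A circuit $\Gamma$ specifies the set $C=\{c:\Gamma(c)=1\}$ of possible contexts, and $\Gamma=\top$ allows all of them. A set $S\subseteq H$ is \emph{valid} at $c$, written $V(c,S)$, if $\operatorname{cl}_T(F_c\cup S)$ contains $g$ and does not contain $\bot$.

\subsection{Cells and decision problems}

\begin{definition}[Sufficiency]
For $O\subseteq X$ and $c\in C$, the \emph{report} of $c$ is $c|_O$, and its \emph{cell} is $[c]_O=\{d\in C:d|_O=c|_O\}$. A \emph{common explanation} of a set of contexts is a set $S\subseteq H$ valid at all of them. The set $O$ is \emph{sufficient} if every cell has a common explanation.
\end{definition}

Choosing one common explanation for each report is the same as giving a valid policy in the terminology of~\cite{yang}. Each of the following problems receives $(X,H,T,g,\Gamma)$ together with the data named in its question.
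\begin{itemize}
\item \textbf{Observation Selection.} Given $k$, is some $O$ with $|O|\le k$ sufficient?
\item \textbf{Sufficiency.} Given $O$, is it sufficient?
\item \textbf{Cell Existence.} Given $O$ and $c\in C$, does $[c]_O$ have a common explanation?
\item \textbf{Robust Verification.} Given $O$, $c\in C$, and $S$, is $S$ valid throughout $[c]_O$?
\end{itemize}
Completeness always refers to polynomial-time many-one reductions.

\section{Computational Complexity}

\subsection{Quantified formulas}

We use the theorem of Stockmeyer and Wrathall~\cite{stockmeyer,wrathall}. For fixed $t\ge1$, truth of formulas with $t$ alternating quantifier blocks is $\Sigma_t^P$-complete if the first block is existential, and $\Pi_t^P$-complete if it is universal. The matrix may be taken in CNF if the last block is existential, and in DNF if it is universal. In particular, it is $\Sigma_4^P$-complete to decide
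\begin{equation}
\exists\alpha\;\forall\beta\;\exists\gamma\;\forall\delta\;\;\neg\psi(\alpha,\beta,\gamma,\delta),
\qquad \psi=K_1\wedge\dots\wedge K_m\ \text{in CNF}.
\label{eq:qbf}
\end{equation}
Omitting the first one, two, or three blocks gives complete problems for $\Pi_3^P$, $\Sigma_2^P$, and coNP, respectively. The normal form is the usual one~\cite{tseitin}: for a circuit matrix, add one variable per gate to the last block, and let $\psi$ state that all gates are evaluated correctly and the output is $0$.

After adding unused variables, all four blocks have the same length $n\ge1$. We call their variables $a_i,b_i,y_i,w_i$, with value vectors $\alpha,\beta,\gamma,\delta\in\{0,1\}^n$, respectively.

\subsection{A Horn instance and a cell lemma}
\label{sec:instance}

For $1\le i\le n$, take three source variables $x_{i,0},x_{i,1},w_i$ and a group of eight hypotheses
\[
H_i=\{h_{i,p,q,r}:p,q,r\in\{0,1\}\}.
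\]
The hypothesis $h_{i,p,q,r}$ \emph{carries} the values $a_i=p$, $b_i=q$, $y_i=r$. The source atom $w_i^s$ carries the value $w_i=s$, and no other atom carries a value. An atom \emph{satisfies} a clause if a value that it carries makes a literal of the clause true.

The derived atoms are $g_0,\dots,g_n$ and $f_0,\dots,f_m$. The theory consists of the facts $g_0$ and $f_0$, the constraint $\bot\leftarrow f_m$, and three families:
\begin{align}
g_i&\leftarrow g_{i-1},\,h &&\text{for each $i$ and each $h\in H_i$},\label{eq:choose}\\
\bot&\leftarrow h_{i,p,q,r},\,x_{i,p}^{1-q} &&\text{for all $i,p,q,r$},\label{eq:read}\\
f_j&\leftarrow f_{j-1},\,u &&\text{for each $j$ and each atom $u$ satisfying $K_j$}.\label{eq:clause}
\end{align}
Set $g=g_n$ and $\Gamma=\top$. The theory is acyclic, its bodies have size at most two, and it can be written down in polynomial time.

For value vectors $\alpha,\beta,\gamma$ and a context $c$, put
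\[
O_\alpha=\{x_{i,\alpha_i}\}_{i\le n},\qquad
S_{\alpha\beta\gamma}=\{h_{i,\alpha_i,\beta_i,\gamma_i}\}_{i\le n},\qquad
c[\alpha]=(c(x_{i,\alpha_i}))_{i\le n},\qquad
c[w]=(c(w_i))_{i\le n}.
\]

\begin{lemma}[Cells of the instance]
\label{lem:cell}
In this instance, let $|O|\le n$ and let $c$ be a context.
\begin{enumerate}
\item[(a)] If $[c]_O$ has a common explanation, it has one of the form $S_{\alpha\beta\gamma}$.
\item[(b)] The set $S_{\alpha\beta\gamma}$ is valid throughout $[c]_O$ if and only if
\[
O=O_\alpha,\qquad c[\alpha]=\beta,\qquad\text{and}\qquad\forall\delta\;\neg\psi(\alpha,\beta,\gamma,\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:choose}, a hypothesis set derives $g$ exactly when it meets every $H_i$, that is, when it contains some $S_{\alpha\beta\gamma}$. Discarding its other hypotheses cannot create a derivation of $\bot$.

(b) Adopt $S_{\alpha\beta\gamma}$ at a context $d$. Then $g$ is derived, and a constraint~\eqref{eq:read} fires exactly when $d[\alpha]\ne\beta$. The atoms present carry precisely the assignment $(\alpha,\beta,\gamma,d[w])$, so~\eqref{eq:clause} derives $f_m$ exactly when this assignment satisfies every clause. Hence
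\begin{equation}
V(d,S_{\alpha\beta\gamma})\quad\Longleftrightarrow\quad d[\alpha]=\beta\ \text{ and }\ \neg\psi(\alpha,\beta,\gamma,d[w]).
\label{eq:valid}
\end{equation}
Unobserved variables vary freely within a cell. Validity throughout the cell makes each $x_{i,\alpha_i}$ constant there, so it requires $O_\alpha\subseteq O$, and therefore $O=O_\alpha$ because $|O|\le n$. When $O=O_\alpha$, every $d$ in the cell has $d[\alpha]=c[\alpha]$, while $d[w]$ ranges over all $\delta$. Both directions now follow from~\eqref{eq:valid}.
\end{proof}

\subsection{Selecting observations}

\begin{theorem}[Observation selection; Theorem 4 of~\cite{yang}]
\label{thm:main}
With circuit-defined contexts, Observation Selection is $\Sigma_4^P$-complete. Hardness holds for $\Gamma=\top$ and acyclic theories whose bodies have size at most two.
\end{theorem}

\begin{proof}
For membership, the answer is positive exactly when some $O$ with $|O|\le k$ satisfies
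\begin{equation}
\forall c\;\exists S\;\forall d\;\;\bigl[(\Gamma(c)\wedge\Gamma(d)\wedge c|_O=d|_O)\rightarrow V(d,S)\bigr],
\label{eq:upper}
\end{equation}
and the bracket is decidable in polynomial time.

For hardness, take the instance above with $k=n$. By Lemma~\ref{lem:cell}, only the sets $O_\alpha$ can be sufficient within the budget. Since $O_\alpha$ determines $\alpha$, the lemma also shows that $[c]_{O_\alpha}$ has a common explanation exactly when $\exists\gamma\,\forall\delta\;\neg\psi(\alpha,c[\alpha],\gamma,\delta)$. As $c$ varies, $c[\alpha]$ ranges over all $\beta$. Thus
\begin{equation}
O_\alpha\text{ is sufficient}\quad\Longleftrightarrow\quad\forall\beta\;\exists\gamma\;\forall\delta\;\;\neg\psi(\alpha,\beta,\gamma,\delta),
\label{eq:sufficient}
\end{equation}
and a sufficient set of size at most $n$ exists exactly when~\eqref{eq:qbf} is true.
\end{proof}

\begin{example}[One sensor pair]
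Let $n=1$ and $\psi=(\neg a_1\vee b_1\vee y_1)\wedge(\neg a_1\vee\neg b_1\vee\neg y_1)\wedge w_1$. Observing $x_{1,1}$ is sufficient: on reading $q$, adopt $h_{1,1,q,q}$, which fails to satisfy one of the first two clauses. Observing $x_{1,0}$ is not. Every hypothesis $h_{1,0,q,r}$ satisfies both of those clauses, and the hidden fact $w_1^1$ completes the derivation of $\bot$.
\end{example}

\subsection{Supplied observations}

Supplying the observation set, the report, and the explanation fixes $\alpha$, $\beta$, and $\gamma$ in turn.

\begin{corollary}[Fixed observations; Theorem 3 of~\cite{yang}]
\label{cor:fixed}
With circuit-defined contexts, Sufficiency is $\Pi_3^P$-complete, Cell Existence is $\Sigma_2^P$-complete, and Robust Verification is coNP-complete. Sufficiency is $\Sigma_2^P$-complete for $O=\varnothing$ and $\Pi_2^P$-complete for $O=X$. All lower bounds hold under the restrictions of Theorem~\ref{thm:main}.
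\end{corollary}

\begin{proof}
The first three upper bounds are~\eqref{eq:upper} with zero, one, or two leading variables supplied as input. For $O=\varnothing$ the condition is $\exists S\,\forall d\,(\Gamma(d)\rightarrow V(d,S))$. For $O=X$ it is $\forall d\,\exists S\,(\Gamma(d)\rightarrow V(d,S))$.

For the first three lower bounds, use the same instance with $O=O_{\mathbf0}$. If $\psi$ omits the $a_i$, Sufficiency decides $\forall\beta\exists\gamma\forall\delta\,\neg\psi$ by~\eqref{eq:sufficient}. If it also omits the $b_i$, Cell Existence at the all-zero context decides $\exists\gamma\forall\delta\,\neg\psi$ by Lemma~\ref{lem:cell}. If it omits the $y_i$ as well, Robust Verification of $S_{\mathbf{000}}$ at that context decides $\forall\delta\,\neg\psi$.

For $O=\varnothing$, let $\psi$ involve only the $y_i$ and $w_i$, and delete the rules~\eqref{eq:read}. The proof of Lemma~\ref{lem:cell}(a) is unchanged, and~\eqref{eq:valid} loses its first conjunct. The only cell therefore has a common explanation exactly when $\exists\gamma\forall\delta\,\neg\psi$.

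For $O=X$, reduce from $\forall\delta\exists\gamma\,\psi(\gamma,\delta)$ with $\psi$ in CNF. Use the sources $w_i$ and hypotheses $y_i^s$ carrying $y_i=s$. Take the fact $f_0$, the rules~\eqref{eq:clause}, the constraints $\bot\leftarrow y_i^0,y_i^1$, and the manifestation $f_m$. A valid set at $c$ is a partial assignment to the $y_i$ that, together with $c[w]$, satisfies a literal of every clause. One exists exactly when $\exists\gamma\,\psi(\gamma,c[w])$. Cells are single contexts, so the reduction is correct.
\end{proof}

\section{Comparison and Scope}

\subsection{What the reduction removes}

Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:main}. There are two savings.

First, the sensor readings are the universal block. No additional sources have to be forced into the observation set, and one forcing argument covers both $\alpha$ and $\beta$.

Second, the formula is tested by the derivation of $\bot$, and the manifestation only asks for one hypothesis per group. Extra hypotheses then cannot help, so nothing has to prohibit them. Only the truth of a CNF needs to be detected, and the chain~\eqref{eq:clause} detects it with bodies that already have size two.

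\begin{table}[ht]
\centering\small
\begin{tabular}{p{1.35in}p{2.35in}p{1.85in}}
\toprule
Task & Yang~\cite{yang} & This proof\\
\midrule
First existential block & Sensor pairs, with hypothesis bits for the choice and for a copy of the reading & Sensor pairs and rules~\eqref{eq:read}\\
First universal block & Further sources, further copy bits, and a second forcing argument & Readings of the same sensors\\
Well-formed assignments & Selector atoms, exclusivity constraints, and a conjunction chain & Chain~\eqref{eq:choose}\\
Evaluation of the matrix & Dual-rail rules for each gate type, with induction over the circuit & Chain~\eqref{eq:clause}\\
\bottomrule
\end{tabular}
\caption{Components of the two hardness proofs.}
\label{tab:compare}
\end{table}

The construction is also explicit enough to count. It has $3n$ sources, $8n$ hypotheses, and at most $16n+4\ell+3$ rules, where $\ell$ is the number of literal occurrences in $\psi$. Every body contains at most one derived atom, so hardness holds under this further restriction. By~\eqref{eq:sufficient}, the map $\alpha\mapsto O_\alpha$ is a bijection from the witnesses of the padded formula to the sufficient sets of size at most $n$.

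\subsection{The obstruction characterization}

Yang also describes sufficiency combinatorially. That result is independent of the complexity bounds and follows directly from the definitions. We record it for completeness; the argument is Yang's in condensed form.

An \emph{obstruction} is a nonempty set $D\subseteq C$ with no common explanation. Its \emph{span} is the set of source variables that are not constant on $D$. Let $\mathcal H$ consist of the inclusion-minimal sets among the spans of inclusion-minimal obstructions.

\begin{proposition}[Transversals; Theorem 1 of~\cite{yang}]
A set $O\subseteq X$ is sufficient if and only if it meets every member of $\mathcal H$.
\end{proposition}

\begin{proof}
The set $O$ is insufficient exactly when some cell is an obstruction. By finiteness, and because supersets of obstructions are obstructions, this holds exactly when some minimal obstruction lies inside a cell. A nonempty set of contexts lies inside a cell exactly when $O$ misses its span. Finally, $O$ misses one of these spans exactly when it misses an inclusion-minimal one.
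\end{proof}

We do not revisit the results of~\cite{yang} on listed contexts, obstruction size, or composition. Some of them use the general circuit compilation, which our reduction avoids but does not replace.

\section{Conclusion}

One observation from a pair of sensors supplies an existential choice followed by a universal one. A hypothesis bit and a hidden source complete the four-block prefix, and two chains of binary rules check the result. This proves $\Sigma_4^P$-hardness of observation selection for acyclic Horn theories with unrestricted contexts. Fixing leading blocks in the same instance gives the lower bounds for sufficiency, cell existence, and robust verification.

\end{document}
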